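\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear]{natbib}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Uniqueness of the Maximum Likelihood Estimate as a Regularity Condition in Multinomial Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relational models without the overall effect are curved exponential families, and yet their maximum likelihood estimates are unique. This paper characterizes all closed models of positive distributions on a finite table in which the MLE is unique for every positive real data vector. They are exactly the models whose estimates are locally uniform limits of estimates under relational models without the overall effect, fitted on refined tables. Uniqueness is then shown to control the likelihood ratio. If such a model has $d$ parameters and $n$ cells and contains the true distribution, then, at every sample size $N$, the likelihood ratio statistic and $N$ times the squared Hellinger error of the MLE are at most of order $d\log(en/d)$. For the likelihood ratio, this order is attained. If the model is also a smooth manifold without boundary, the chi-squared approximation holds, uniformly in the model and the table, once the smallest expected frequency is large compared to $d^2$.
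\end{abstract}

\section*{Introduction}

The models studied in this paper are arbitrary closed sets of positive probability distributions on a finite table. The guiding example is the relational model
\begin{equation}\label{relational}
\log p=\mathbf A'\beta,\qquad \sum_i p_i=1,
\end{equation}
in which the rows of $\mathbf A$ are indicators of subsets of cells \citep{KRD}. If the row space of $\mathbf A$ contains the constant vector, the model is said to have the overall effect, and it is a regular exponential family. Otherwise it is curved. Data far from a curved family may have several maximum likelihood estimates \citep[cf.][]{Efron}. This never happens in (\ref{relational}), and \cite{KR} gave an iterative scaling procedure, G-IPF, which finds the unique estimate. Their work leads to two questions. Which other models behave in this way? And how much of the likelihood theory of regular families follows from this behavior alone?

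For Euclidean distance, the first question is answered by the Bunt--Motzkin theorem: a closed set in which every point of the space has a unique nearest point is convex. \cite{BWYY} extended this to Bregman distances. The direct analogue for maximum likelihood would say that the model is log-convex, that is, closed under normalized geometric means. Log-convexity is sufficient for uniqueness \citep{CM}, but relational models show that it is not necessary. Another sufficient condition, in terms of the observed information, is due to \cite{MSS}. A result close in spirit to the one below was obtained in bargaining theory, where \cite{QST} relate the uniqueness of the maximizers of Nash products to convexity on the logarithmic scale.

Work on the second question has proceeded from other assumptions. For the saturated model, \cite{Agrawal} and \cite{GR} bound the likelihood ratio uniformly in the sample size and in the true distribution. For general models, \cite{WS} obtain bounds from conditions on the bracketing entropy. The chi-squared approximation is known under conditions on the design in regular families \citep{Haberman,Portnoy}, and under bounds on derivatives and moments of the log-likelihood in general \citep{Spokoiny,AR}. Without such conditions, a logarithmic factor is unavoidable already in logistic regression of dimension three or more \citep{CPZ}.

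Section \ref{prelim} fixes the terminology and associates a convex set with every model. Throughout, uniqueness means that the MLE is unique for every positive real data vector.

In Section \ref{which}, the models with this property are characterized. They are the models in which the geometric mean of any two distributions is dominated, cell by cell, by a third. They are also the models in which every stationary point of the likelihood is a global maximum. Finally, they are the models whose estimates are locally uniform limits of the output of G-IPF on refined tables. Relational models without the overall effect are thus dense among all models with unique MLEs, whereas the limits of those with the overall effect are all log-convex. An example shows that uniqueness need not come from concavity of the log-likelihood in any regular parameterization.

The main result is proved in Section \ref{sparse}. If a model with unique MLEs has $d$ parameters and $n$ cells and contains the true distribution, then the likelihood ratio statistic is at most of order $d\log(en/d)$, and so is the squared Hellinger error of the MLE multiplied by the sample size. The constants are absolute. Nothing is assumed about the sample size, the size of the cell probabilities, or the smoothness, entropy or algebraic form of the model. If the likelihood never has more than $k$ global maxima, the same holds with $d$ replaced by $\min\{n,k(d+1)-1\}$. Some restriction of this kind is needed, because in a smooth one-parameter model the statistic can be of order $n$.

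Section \ref{chisq} treats models with unique MLEs which are smooth manifolds without boundary. Uniqueness is shown to bound their curvature. Consequently, Wilks' theorem holds uniformly over all of them when the smallest expected frequency is large compared to $d^2$, however many cells the table has.

\section{Preliminaries}\label{prelim}

Let $\I$ be a table with $n$ cells, and let $\mathcal P$ be the set of positive probability distributions on $\I$. A \emph{model} is a non-empty subset $\M$ that is closed in $\mathcal P$. It is \emph{smooth} if it is a $C^\infty$ submanifold of $\mathcal P$ without boundary. Functions of vectors and inequalities between vectors are understood cell by cell, $u_+$ is the total of $u$, and $|u|$ is its Euclidean norm. The letter $C$ denotes absolute constants. For $u\ge0$ and $v>0$, the Bregman divergence and the squared Hellinger distance are
\[
D(u\|v)=\sum_i\{u_i\log(u_i/v_i)-u_i+v_i\},\qquad H^2(u,v)=\sum_i(\sqrt{u_i}-\sqrt{v_i})^2 .
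\]
The inequality $H^2\le D$ holds term by term.

For data $y\ge0$ and a vector $r>0$, put
\[
\ell_y(r)=\ip{y}{\log r},\qquad h(y)=\sup_{p\in\M}\ell_y(p).
\]
The function $h$ is finite, non-positive, convex and homogeneous of degree one. For $y>0$, the sets $\{p\in\M:\ell_y(p)\ge c\}$ are compact, so an MLE exists. The model \emph{has unique MLEs} if there is only one, $\hat p(y)$, for every real $y>0$. In any model, a distribution $p\in\M$ is the only MLE for the data $y=p$.

A vector $\xi$ is \emph{tangent} to $\M$ at $p$ if $\xi=\lim(\log p^k-\log p)/s_k$ for some $p^k\in\M$ and $s_k\downarrow0$. Since all totals are equal to $1$, every tangent vector satisfies
\begin{equation}\label{tangent}
\ip{p}{\xi}=0.
\end{equation}
The point $p$ is \emph{stationary} for $y$ if $\ip{y}{\xi}\le0$ for all tangent $\xi$. Local maxima are stationary. In a smooth model, the stationary points are the solutions of the likelihood equations.

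In a relational model, every cell is assumed to belong to some generating subset. Increasing all parameters then increases all cells. Hence the logarithm of the MLE, when it exists, maximizes $\ip{y}{x}$ over the closed convex set $\{x=\mathbf A'\beta:\sum_ie^{x_i}\le1\}$. The maximizer is unique, since the midpoint of two of them could be increased. It is therefore the gradient of the support function of this set, and is continuous in $y$ wherever it exists \citep[Theorems 25.1 and 25.5]{Rock}.

A similar convex set is available for an arbitrary model:
\[
\K=\{x\in\R^n:\ \ip{u}{x}\le h(u)\ \text{ for all } u>0\}.
\]
It is closed and contains $\log\M$. Let $\G$ consist of the vectors $e^x$, where $x$ is a convex combination of logarithms of MLEs for one and the same $y>0$. If the model has unique MLEs, then $\G=\M$.

\begin{lemma}\label{support}
Let $x\in\K$. Then $\sum_ie^{x_i}\le1$. If $\ip{y}{x}=h(y)$ for some $y>0$, then $x$ is a convex combination of logarithms of MLEs for $y$.
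\end{lemma}

\begin{proof}
For $u=e^x$, comparison with the saturated model gives
\[
\ip{u}{x}\le h(u)\le\ell_u(u/u_+)=\ip{u}{x}-u_+\log u_+,
\]
so $u_+\le1$. If $\ip{y}{x}=h(y)$, then $x$ is a subgradient of $h$ at $y$. Near $y$, the function $h$ is the maximum of a compact family of linear functions. By the theorem of \cite{Danskin}, its subdifferential is the convex hull of the gradients of the maximizing members.
\end{proof}

The following construction is used in both of the next two sections. Fix $b\ge0$ and $\eta>0$, and let
\begin{equation}\label{objective}
g(x)=\ip{b}{x}-\eta\sum_ie^{-x_i}.
\end{equation}
For $S\subseteq\I$, lower bounds $c_i$, $i\in S$, are called \emph{admissible} if some $x\in\K$ has $x_i>c_i$ for all $i\in S$.

\begin{lemma}\label{constrained}
For admissible bounds, $g$ has a unique maximizer $x(S,c)$ on the set $\{x\in\K:x_i\ge c_i,\ i\in S\}$, and $e^{x(S,c)}\in\G$.
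\end{lemma}

\begin{proof}
The points of $\K$ are non-positive, so the upper level sets of $g$ in $\K$ are compact. Thus a maximizer $x$ exists, and it is unique by strict concavity. Admissibility is Slater's condition. Hence there is a vector $\nu\ge0$ of multipliers, such that $x$ maximizes $g+\ip{\nu}{\cdot}$ on $\K$ \citep[Theorem 28.2]{Rock}. It follows that $x$ maximizes $\ip{u}{\cdot}$ on $\K$, where $u=b+\eta e^{-x}+\nu>0$. This maximum is $h(u)$, and Lemma \ref{support} applies.
\end{proof}

\section{Which models have unique MLEs?}\label{which}

A \emph{refinement} of order $R$ of the table consists of $R$ subcells $(i,s)$, $s=1,\dots,R$, for each cell $i$, and of finitely many additional cells. Data $y$ are transferred to it by placing $y_i/R$ in each subcell of $i$ and zero in the additional cells.

Consider a sequence of relational models on refinements of orders $R_k$, whose MLEs $\hat p^k(y)$ for the transferred data exist for all $y>0$. The model $\M$ is the \emph{limit} of this sequence if, for some choice $\hat p(y)$ of MLEs in $\M$,
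\[
\max_{i,s}\big|R_k\,\hat p^k_{(i,s)}(y)-\hat p_i(y)\big|\longrightarrow0
\]
uniformly on compact sets of positive data. In particular, the estimated probability of the additional cells tends to zero.

\begin{lemma}\label{dense}
A model with unique MLEs is a limit of relational models without the overall effect.
\end{lemma}

\begin{proof}
Let $R\ge2$. The type of a set of $R$ subcells is the vector $a$, with $a_+=R$, which counts its elements in each cell of $\I$. There are $B_a=\prod_i\binom{R}{a_i}\le R^R$ sets of type $a$. For each of them, create $M_a=\lceil R^Re^{-h(a)}/B_a\rceil$ additional cells, labeled by that set. Because $h\le0$, the numbers $c_a=M_aB_a/R^R$ satisfy
\begin{equation}\label{weights}
e^{-h(a)}\le c_a\le2e^{-h(a)}.
\end{equation}
With each subcell associate one generating subset, consisting of the subcell itself and of the additional cells whose labels contain it. A subcell lies in one generating subset, and an additional cell lies in $R$ of them. A combination of the indicators that equals $1$ on all subcells therefore equals $R$ on the additional cells, so the overall effect is absent.

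Under this model, the total is a strictly convex and increasing function of $\beta$. Where it is at most $1$, one has $\beta\le0$. The log-likelihood $\sum_{i,s}y_i\beta_{is}/R$ thus has a unique maximizer on that set, and the total there equals $1$. By uniqueness, the maximizer is invariant under permutations of the subcells of each cell. So it has the form $\beta_{is}=x_i-\log R$, where $x=x^R(y)$ maximizes $\ip{y}{x}$ subject to
\begin{equation}\label{reduced}
\sum_ie^{x_i}+\sum_{a_+=R}c_ae^{\ip{a}{x}}\le1 .
\end{equation}

By (\ref{weights}), every solution of (\ref{reduced}) satisfies $\ip{a}{x}\le h(a)$ for all types $a$. On the other hand, for $p\in\M$ and $\epsilon>0$, the left hand side of (\ref{reduced}) at $x=\log p-\epsilon$ is at most $e^{-\epsilon}+2(R+1)^ne^{-\epsilon R}$. For large $R$ this is less than $1$, and then
\[
\ip{y}{x^R(y)}\ge h(y)-\epsilon y_+\qquad\text{for all } y>0.
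\]

Let $R\to\infty$ along any subsequence, and let $y^R\to y>0$. The vectors $x^R(y^R)$ are non-positive, so the last inequality shows that they are bounded, and that any limit point $x$ has $\ip{y}{x}\ge h(y)$. Every $u\in\mathcal P$ is a limit of vectors $a/R$, and $h$ is continuous at $u$. Hence $x\in\K$. By Lemma \ref{support}, $x=\log\hat p(y)$. Convergence along all such sequences is equivalent to uniform convergence on compact sets to a continuous limit.
\end{proof}

The second lemma is a version of the Pythagorean identity of regular families. It allows observed zeros.

\begin{lemma}\label{pythagoras}
Assume that for any $p,p'\in\M$ there is an $r\in\M$ with $r\ge\sqrt{pp'}$. If $p$ is stationary for $y\ge0$, then
\[
\ell_y(p)-\ell_y(p')\ \ge\ \min_i(y_i/p_i)\,D(p\|p')\qquad\text{for all } p'\in\M .
\]
\end{lemma}

\begin{proof}
Put $r^0=p'$, and choose $r^{k+1}\in\M$ with $r^{k+1}\ge\sqrt{p\,r^k}$. By induction,
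\[
\log r^k-\log p=2^{-k}\{\log(p'/p)+\zeta^k\},\qquad\zeta^k\ge0 .
\]
From $\ip{p}{\log(r^k/p)}\le0$ it follows that $\ip{p}{\zeta^k}\le D(p\|p')$. So the sequence $\zeta^k$ has a limit point $\zeta\ge0$, and $\xi=\log(p'/p)+\zeta$ is tangent at $p$. By (\ref{tangent}), $\ip{p}{\zeta}=D(p\|p')$. Stationarity gives
\[
\ell_y(p)-\ell_y(p')\ge\ip{y}{\zeta}\ge\min_i(y_i/p_i)\ip{p}{\zeta}. \qedhere
\]
\end{proof}

\begin{theorem}\label{character}
For a model $\M$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\M$ has unique MLEs.
\item For any $p,p'\in\M$ there is an $r\in\M$ with $r\ge\sqrt{pp'}$.
\item For every $y>0$, every stationary point is an MLE.
\item The MLE can be chosen as a continuous function of $y>0$.
\item $\M$ is a limit of relational models without the overall effect.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). The vector $z=\log\sqrt{pp'}$ belongs to $\K$, so the bounds $c=z-\epsilon$ on $S=\I$ are admissible. Lemma \ref{constrained} yields a member of $\G=\M$ which is at least $e^{-\epsilon}\sqrt{pp'}$. As $\epsilon\to0$, these members have a positive limit point, and (ii) follows. By Lemma \ref{pythagoras}, (ii) implies (iii).

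Assume (iii), and let $p$ and $p'$ be MLEs for $y>0$. For small $\epsilon>0$ the data $u=y-\epsilon p$ are positive, and by (\ref{tangent}), $p$ is stationary for them. Hence $0\ge\ell_u(p')-\ell_u(p)=\epsilon D(p\|p')$, and $p=p'$. This proves (i).

By Lemma \ref{dense}, (i) implies (v). The MLE in a relational model is continuous, so (v) implies (iv). Finally, any MLE $p$ for $y$ is the only MLE for $y+\epsilon p$. A continuous choice must therefore take the value $p$ at $y$, and (iv) implies (i).
\end{proof}

The theorem delimits what iterative fitting can achieve. If the MLEs are unique and $y>0$, any sequence in the model with non-decreasing likelihood and stationary limit points converges to the MLE. If they are not unique, no procedure whose iterates are continuous in the data converges to an MLE locally uniformly. The last step of the proof also shows that a tie at real data is visible in integer data: there are tables with arbitrarily close proportions whose estimates stay apart. Statement (v) is structural rather than computational, as the approximating models are large and are built from values of $h$.

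Condition (ii) is often easy to check. It holds in convex models, with $r=(p+p')/2$. It holds whenever the cell probabilities are log-concave functions on a convex parameter set, as in Bayesian networks. Models with a rational MLE satisfy (iv), because their estimator is defined at all positive data \citep{DMS}.

It is essential in (v) that the overall effect be absent.

\begin{proposition}\label{overall}
A limit of relational models with the overall effect contains the normalized geometric mean of any two of its distributions.
\end{proposition}

\begin{proof}
Let $q$ be the normalized geometric mean of $p,p'\in\M$, and let $q^k$ be that of $\hat p^k(p)$ and $\hat p^k(p')$. In the presence of the overall effect, $q^k$ belongs to the $k$-th model. Since $\hat p(p)=p$ and $\hat p(p')=p'$, one has $R_kq^k_{(i,s)}\to q_i$, uniformly in $s$. For the transferred data $q$, the distribution $\hat p^k(q)$ is at least as likely as $q^k$. In the limit, $\ell_q(\hat p(q))\ge\ell_q(q)$, which forces $q=\hat p(q)\in\M$.
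\end{proof}

For instance, the independence model $p=(\theta_1,\theta_2,\theta_1\theta_2)$ of \cite{AS} is not such a limit, because normalization changes the ratio $p_3/(p_1p_2)$.

For smooth models, the sufficient condition of \cite{MSS} turns out to be necessary, and it needs to be checked only on nearly empty tables.

\begin{corollary}\label{local}
A connected smooth model of dimension $d$ has unique MLEs if and only if, for all $y\ge0$ with at most $d+1$ non-zero entries, the observed information is positive semidefinite at every solution of the likelihood equations.
\end{corollary}

\begin{proof}
Necessity follows from Lemma \ref{pythagoras}. Conversely, the data $y\ge0$ for which a given $p$ is stationary form a cone defined by $d$ linear equations. It contains $p$, and its extreme rays have at most $d+1$ non-zero entries. A positive $y$ in the cone is the sum of a positive multiple of $p$ and of vectors on these rays. The observed information is linear in the data, and for the data $p$ it is the Fisher information. Thus, for $y>0$, all stationary points are non-degenerate local maxima. As the upper level sets of $\ell_y$ are compact, the basins of these points under the gradient flow cover $\M$. The basins are open and disjoint, so there is only one.
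\end{proof}

One might expect that uniqueness always comes from concavity in suitable parameters. The following example shows that it does not. It rests on the failure of interpolation between quadratic forms \citep[cf.][]{Kadison}. For $w\in\R^2$, let
\[
Q_1=w_1^2,\quad Q_2=w_2^2,\quad Q_3=|w|^2,\quad Q_4=2|w|^2+\tfrac52w_1w_2 .
\]
Both $Q_1$ and $Q_2$ are below both $Q_3$ and $Q_4$. No quadratic form lies between the two pairs: it would have to equal $Q_3$, but $Q_4-Q_3$ is indefinite. With $\delta=1/100$ and $z\in\R$, define eight cell probabilities by
\[
\tfrac18e^{\pm w_1},\quad\tfrac18e^{\pm w_2},\quad\tfrac1{16}e^{z+\delta Q_j(w)}\ (j=1,2),\quad\tfrac1{16}e^{-z-\delta Q_j(w)}\ (j=3,4),
\]
and let a ninth cell carry the remainder, which is required to be positive. This is a smooth model.

Take two of its points, with parameters $\bar w\pm v$ and with $z$-values of average $\bar z$. Then $|v|^2<9$. Let $r$ have the parameters $\bar w$ and $\bar z+\delta\max\{Q_1(v),Q_2(v)\}$. In the first four cells, $r$ equals the geometric mean of the two distributions, and in total it falls short of their arithmetic mean by at least $|v|^2/8$. In the next four, its ratio to the geometric mean lies between $1$ and $e^{4\delta|v|^2}\le1+|v|^2/8$. In the ninth cell, therefore, $r$ is at least the arithmetic mean, and (ii) holds.

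Suppose that all $\ell_y$, and hence all $\log p_i$, were concave in a regular $C^2$ parameterization $\phi$ near $w=0$, $z=0$. After an affine change, $(w,z)=\phi+O(|\phi|^2)$. On the plane $\phi_3=0$, one has $z=-\delta Q(\phi_1,\phi_2)+o(|\phi|^2)$ for a quadratic form $Q$. Concavity would place $Q$ between the two pairs, which is impossible.

\section{The likelihood ratio at any sample size}\label{sparse}

From now on, $y$ has a multinomial distribution with parameters $N$ and $p\in\M$, and $\lambda=Np$ is the vector of expected frequencies. The likelihood ratio statistic is
\[
W=2\{h(y)-\ell_y(p)\}.
\]
It dominates the statistic for testing any submodel containing $p$ against $\M$.

The \emph{dimension} of $\G$ is defined as the largest size of a set $S$ of cells for which $\{(r_i)_{i\in S}:r\in\G\}$ has an interior point in $\R^S$. The key fact is that, in Lemma \ref{constrained}, only this many of the bounds matter. It resembles the bound on the number of support constraints of a convex program \citep[cf.][]{Amenta,CC}, but the program here has $n$ variables, and the count is governed by $\G$ instead.

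\begin{lemma}\label{compression}
Let $\G$ have dimension at most $d$, and let $c$ be admissible on $S_0$. Then $x(S_0,c)=x(S,c)$ for some $S\subseteq S_0$ with at most $d$ cells.
\end{lemma}

\begin{proof}
Let $S\subseteq S_0$ be minimal with $x(S,c)=x(S_0,c)$, and write $v(S,c)$ for the maximal value of $g$. Maximizers are unique, so minimality implies
\[
v(S\setminus\{i\},c)>v(S,c)\qquad\text{for all } i\in S.
\]
Both sides are concave functions of the bounds and are finite near $c$, hence continuous. The strict inequalities therefore hold for all $c'$ in a neighborhood of $c$ in $\R^S$.

If the $i$-th bound were not attained at $x(S,c')$, this point would be a local, and thus global, maximizer without that bound. This contradicts the strict inequality. So $x_i(S,c')=c'_i$ for all $i\in S$. By Lemma \ref{constrained}, the projection of $\G$ to $\R^S$ contains all the vectors $e^{c'}$, and $S$ has at most $d$ cells.
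\end{proof}

The lemma makes it possible to describe any competitor of $p$, accurately enough, by rounded probabilities of $d$ cells and a little side information. The descriptions are then counted, as in sample compression arguments \citep{FW}. The resulting inequality is of the type studied by \cite{WS}.

\begin{theorem}\label{main}
Let $\M$ be a model for which $\G$ has dimension at most $d$, where $d$ is an integer and $1\le d\le n$. For every $N\ge1$, $p\in\M$ and $t>0$, with probability at least $1-2e^{-t}$, all $p'\in\M$ with $\ell_y(p')\ge\ell_y(p)$ satisfy
\begin{equation}\label{bound}
2\{\ell_y(p')-\ell_y(p)\}+NH^2(p',p)\ \le\ 24\,d\log\frac{14(n+t)}{d}+4t .
\end{equation}
\end{theorem}

\begin{proof}
Put $Z=2(n+t)$ and $K=Z/d$, so that $K\ge2$ and $n/K\le d/2$. By Theorem I.3 of \cite{Agrawal}, $\E\exp\{sD(y\|\lambda)\}\le(1-s)^{-(n-1)}$ for $0\le s<1$. With $s=1/2$, the event $D(y\|\lambda)>Z$ has probability at most $e^{-t}$.

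Call a table $y$ of total $N$ exceptional if $D(y\|\lambda)\le Z$ and (\ref{bound}) fails for some $p'\in\M$ with $\ell_y(p')\ge\ell_y(p)$. It remains to show that the exceptional tables have probability at most $e^{-t}$. Select one such $p'$ for each of them. There are finitely many, so one can fix $\eta>0$ with $\eta\sum_i1/p'_i\le1$ for all the selected distributions.

\emph{Step 1: Describing $p'$.} Let $y$ be exceptional and $\mu=Np'$. Since
$D(y\|\lambda)-D(y\|\mu)=\ell_y(p')-\ell_y(p)\ge0$,
the numbers $D_i=D(y_i\|\lambda_i)+D(y_i\|\mu_i)$ add up to at most $2Z$. Define
\[
j_i=\lfloor D_i/K\rfloor,\qquad K_i=K(j_i+1),\qquad\rho_i=\sqrt{2K_i}.
\]
Then $j_+\le2d$ and $D_i<K_i$. From $H^2\le D$ it follows that both $y_i$ and $\mu_i$ lie between
\[
b_i=\max\{\sqrt{\lambda_i}-\rho_i,0\}^2\qquad\text{and}\qquad B_i=(\sqrt{\lambda_i}+\rho_i)^2 .
\]
Let $S_0=\{i:\mu_i>e^{-1-K_i}\}$. For $i\notin S_0$, a count $y_i\ge1$ would give $D_i\ge y_i\{\log(1/\mu_i)-1\}\ge K_i$. Consequently,
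\begin{equation}\label{small}
y_i=b_i=0\quad\text{and}\quad\mu_i\le1/K\qquad\text{for } i\notin S_0 .
\end{equation}

For $i\in S_0$, put $\epsilon_i=1/\{K(B_i-b_i)\}$, and let $c_i$ be the largest integer multiple of $\epsilon_i$ that is smaller than $\log p'_i$. These bounds are admissible. Use the present $b$ and $\eta$ in (\ref{objective}), and set $r=e^{x(S_0,c)}$. By Lemma \ref{support}, $r_+\le1$. The vector $b$ depends only on $j$. So, by Lemma \ref{compression}, $r$ is determined by $j$, by a set $S$ of at most $d$ cells, and by the values $c_i$, $i\in S$.

\emph{Step 2: Counting the descriptions.} There are at most $\binom{n+2d}{2d}\le(eK)^{2d}$ choices of $j$, and at most $(en/d)^d\le(eK/2)^d$ choices of $S$. Given $j$ and $i\in S$, the value $\log p'_i$ is confined to an interval of length
\[
L_i=\log B_i-\log\max\{b_i,e^{-1-K_i}\}.
\]
If $\sqrt{\lambda_i}\ge2\rho_i$, then $B_i-b_i=4\rho_i\sqrt{\lambda_i}$ and $L_i\le8\rho_i/\sqrt{\lambda_i}$, and the product of the two is at most $64K_i$. Otherwise, $B_i\le18K_i$ and $L_i\le\log(18K_i)+1+K_i\le5K_i$. In both cases, $(B_i-b_i)L_i\le90K_i^2$. The number of possible values of $c_i$ is therefore at most
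\[
L_i/\epsilon_i+2\le91K^3(j_i+1)^2\le91K^34^{j_i}.
\]
Thus $r$ belongs to a non-random set $\mathcal R$, whose size is at most
\[
(eK)^{2d}(eK/2)^d(91K^3)^d4^{2d}\le(5K)^{6d}.
\]

\emph{Step 3: Comparing $r$ with $p'$.} Let $\zeta=\log(r/p')$. The bounds give $\zeta_i\ge-\epsilon_i$ on $S_0$. The point $\log p'$ satisfies the bounds as well, so $g(\log r)\ge g(\log p')$, and the choice of $\eta$ gives $\ip{b}{\zeta}\ge-1$. Write $n_0$ for the size of $S_0$. For $u=y$ and for $u=\mu$, using (\ref{small}),
\begin{equation}\label{loss}
\sum_{i\in S_0}u_i\zeta_i=\ip{b}{\zeta}+\sum_{i\in S_0}(u_i-b_i)\zeta_i\ge-1-n_0/K .
\end{equation}
With $u=y$, this yields $\ell_y(p')\le\ell_y(r)+1+d/2$. Further,
\[
(\sqrt{Nr_i}-\sqrt{\mu_i})^2=Nr_i-\mu_i+2\mu_i(1-e^{\zeta_i/2}).
\]
The last term is at most $-\mu_i\zeta_i$, and for $i\notin S_0$ it is at most $2/K$. Summing over the cells, and using $r_+\le1$ and (\ref{loss}) with $u=\mu$, one obtains $NH^2(r,p')\le1+2n/K\le1+d$. Since $H^2(p',p)\le2H^2(r,p)+2H^2(r,p')$, the left hand side of (\ref{bound}) is at most $2T_r+7d$, where
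\[
T_r=\ell_y(r)-\ell_y(p)+NH^2(r,p).
\]
The right hand side of (\ref{bound}) equals $24d\log(7K)+4t$, and $24\log(7/5)>7$. So, for every exceptional table, some $r\in\mathcal R$ has
\begin{equation}\label{large}
T_r>12d\log(5K)+2t .
\end{equation}

\emph{Step 4: The union bound.} For a fixed $r$ with $r_+\le1$,
\[
\E\,e^{\{\ell_y(r)-\ell_y(p)\}/2}=\Big(\sum_i\sqrt{p_ir_i}\Big)^N\le\{1-H^2(r,p)/2\}^N\le e^{-NH^2(r,p)/2}.
\]
Hence $\E\,e^{T_r/2}\le1$, and (\ref{large}) has probability at most $(5K)^{-6d}e^{-t}$. Summation over $\mathcal R$ completes the proof.
\end{proof}

A model is said to \emph{have $d$ parameters} if it is covered by countably many Lipschitz images of subsets of $\R^d$. This includes smooth and semialgebraic models of dimension $d$. The Lipschitz constants play no role in what follows.

\begin{corollary}\label{unique}
Let $\M$ have $d$ parameters, $1\le d\le n$, and let $p\in\M$.
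\begin{enumerate}
\item If $\M$ has unique MLEs, the conclusion of Theorem \ref{main} holds. In particular, $\E W\le Cd\log(en/d)$ for every $N$.
\item If there are at most $k$ MLEs for every $y>0$, the same is true with $\min\{n,k(d+1)-1\}$ in place of $d$.
\end{enumerate}
\end{corollary}

\begin{proof}
A point of $\G$ is a weighted geometric mean of $k$ distributions in $\M$. So $\G$ is covered by countably many Lipschitz images of subsets of $\R^{kd+k-1}$, and its projection to any larger number of coordinates has measure zero. The first statement is the case $k=1$. The bound on $\E W$ follows by integration, because $d\log(1+t/n)\le t$.
\end{proof}

The existence of the MLE for the observed table is not required. Inequality (\ref{bound}) applies to every MLE, and also to every distribution in the model produced by a fitting procedure, once it is as likely as the true one.

The order of the bound on $W$ cannot be lowered, even for regular families. Consider an $M\times R$ table, $R\ge3$, and the model $\log p_{ab}=\alpha_a+\beta_ab+\gamma_ab^2$. Here $n=MR$ and $d=3M-1$. Let $p$ be uniform and $N=M$. In each row with exactly one observation, say in column $b_0$, weights proportional to $\exp\{-s(b-b_0)^2\}$, with $s\to\infty$, move the probability of the row to the observed cell. Each such row adds $\log R$ to the log-likelihood, and their expected number is at least $M/e$. Therefore,
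\[
\E W\ge\frac{2M}{e}\log R\ge\frac d5\log\frac{2n}{d}.
\]

Nor can the restriction on the number of maxima be dropped. For $n\ge3$ and a given $N$, there is a smooth closed curve which passes through $p$ and arbitrarily close to every possible vector of observed proportions. For this one-parameter model, $W$ is arbitrarily close to $2D(y\|\lambda)$. If $p$ is uniform and $N=n$, each empty cell contributes $1$ to $D(y\|\lambda)$, so the curve can be chosen with $\E W\ge n/2$.

\section{The chi-squared approximation}\label{chisq}

The curves just described also show that smoothness and large expected frequencies do not give Wilks' theorem uniformly in the model. With $n=3$ and $N\to\infty$, they yield the limit $\chi^2_2$ instead of $\chi^2_1$. Uniqueness excludes this by bounding the curvature, much as unique nearest points do in Euclidean geometry \citep{Federer}.

For a smooth model, let $V=\{2\sqrt{Nr}:r\in\M\}$. This is a submanifold of a sphere centered at the origin, and it is closed in the positive orthant.

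\begin{lemma}\label{curvature}
If $\M$ is smooth and has unique MLEs, every unit speed geodesic $x(s)$ of $V$ satisfies $|x''|\le3/\min_ix_i$.
\end{lemma}

\begin{proof}
Let $x=x(0)$, and let $\nu$ be normal to $V$ at $x$, with $|\nu|\le\min_ix_i$. The data $u_i=x_i(x_i+\nu_i)$ are non-negative. Up to a constant, their log-likelihood at $z\in V$ is $2\sum_iu_i\log z_i$. Its gradient at $x$ is $2(x+\nu)$, which is normal to $V$. So $x$ is stationary, and by Theorem \ref{character} and Lemma \ref{pythagoras} it is a maximum. Differentiating twice along the geodesic,
\[
\ip{x+\nu}{x''}\le\sum_i(1+\nu_i/x_i)(x_i')^2\le2 .
\]
On a sphere, $\ip{x}{x''}=-1$, and thus $\ip{\nu}{x''}\le3$. The vector $x''$ is normal to $V$, so $\nu$ may be taken parallel to it.
\end{proof}

\begin{theorem}\label{wilks}
Consider a sequence of tables, of smooth models of dimension $d\ge1$ with unique MLEs, of true distributions in these models, and of sample sizes. Let $m=\min_iNp_i$. If $m/d^2\to\infty$, then
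\[
\sup_s\big|\,\mathbb P(W\le s)-\mathbb P(\chi^2_d\le s)\big|\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
Let $x^0=2\sqrt\lambda$, let $\Pi$ be the orthogonal projection to the tangent space of $V$ at $x^0$, and let $\xi=(y-\lambda)/\sqrt\lambda$. Since $\Pi\sqrt\lambda=0$, the vector $\Pi\xi$ is a sum of $N$ independent, identically distributed, centered vectors $X_k$, with $|X_k|\le m^{-1/2}$. Its covariance matrix is the identity on the tangent space. For such sums, the probability of any ball differs from its standard normal probability by at most $C\sum_k\E|X_k|^3$ \citep{Bentkus}. Here this is at most $Cd/\sqrt m$, which tends to zero. The $\chi^2_d$ probability of an interval of length $\epsilon\sqrt d$ tends to zero with $\epsilon$, uniformly in $d$ and in the interval. It is therefore enough to prove that
\begin{equation}\label{score}
W=|\Pi\xi|^2+o_P(\sqrt d).
\end{equation}

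Fix $A\ge1$, and put $\rho=A\sqrt d$ and $\kappa=3/\sqrt m$, so that $\kappa\rho\to0$. Eventually, all points within distance $3\rho$ of $x^0$ have coordinates at least $\sqrt m$. This part of $V$ is compact, and by Lemma \ref{curvature} its second fundamental form has norm at most $\kappa$. Let $U$ be the set of vectors $w$ for which $x^0+w\in V$ has geodesic distance at most $\rho$ from $x^0$.

For $w,w'\in U$, the corresponding points of $V$ are joined by a geodesic of length $l\le2\rho$, which stays within geodesic distance $2\rho$ of $x^0$. Along it, the projection to the tangent space differs from $\Pi$ by at most $2\kappa\rho$ in norm. Also, $|w-w'|\ge l-\kappa l^2/2\ge l/2$. Hence
\begin{equation}\label{flat}
|(w-w')-\Pi(w-w')|\le4\kappa\rho\,|w-w'| .
\end{equation}

Let $\Lambda(w)=\ell_y(r)-\ell_y(p)$, where $2\sqrt{Nr}=x^0+w$. Then
\[
\Lambda(w)=\ip{\xi}{f(w)}+\ip{\sqrt\lambda}{f(w)},\qquad f_i(w)=2\sqrt{\lambda_i}\,\log\Big(1+\frac{w_i}{2\sqrt{\lambda_i}}\Big).
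\]
The condition $r_+=1$ means that $\ip{\sqrt\lambda}{w}=-|w|^2/4$. By Taylor's formula and (\ref{flat}), the second term of $\Lambda$ differs from $-|\Pi w|^2/2$ by at most $C\rho^3/\sqrt m$ on $U$.

In the first term, write $f(w)=\Pi w+e(w)$. The derivative of $f_i$ differs from $1$ by at most $\rho/\sqrt m$. Together with (\ref{flat}), this gives
\[
|e(w)-e(w')|\le C\rho\,m^{-1/2}\,|\Pi w-\Pi w'|,\qquad e(0)=0 .
\]
For $|a|\le\sqrt m$, the multinomial moment generating function satisfies
\[
\log\E\,e^{\ip{a}{\xi}}\le\sum_i\lambda_i\big(e^{a_i/\sqrt{\lambda_i}}-1-a_i/\sqrt{\lambda_i}\big)\le|a|^2 .
\]
So the expected maximum of $|\ip{a}{\xi}|$ over $k\ge2$ vectors of norm at most $\sigma$ does not exceed $C\sigma(\sqrt{\log k}+m^{-1/2}\log k)$. The set $\Pi U$ has a $2^{-j}\rho$-net of at most $(3\cdot2^j)^d$ points, and for $j=0$ the origin serves as the net. Apply the last bound to the increments of $e$ between successive nets, and add over $j$. Since $d\le m$, the result is $\E\sup_U|\ip{\xi}{e(w)}|\le C\rho^2\sqrt{d/m}$. Altogether, with $Q(w)=\ip{\Pi\xi}{\Pi w}-|\Pi w|^2/2$,
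\[
\Delta=\sup_{U}|\Lambda-Q|\qquad\text{satisfies}\qquad\E\Delta\le C\rho^3/\sqrt m=o(\sqrt d).
\]

Consider the event that $|\Pi\xi|\le\rho/4$ and $\Delta<3\rho^2/32$. Its probability is at least $1-16/A^2-o(1)$. At geodesic distance exactly $\rho$, one has $|\Pi w|\ge\rho-\kappa\rho^2/2\ge3\rho/4$, so that $Q(w)\le-3\rho^2/32$ and $\Lambda(w)<0=\Lambda(0)$. The maximum of $\Lambda$ on $U$ is therefore a local maximum of the likelihood. By Lemma \ref{pythagoras}, which allows observed zeros, it is the global maximum, and $W=2\max_U\Lambda$.

Finally, $2Q(w)=|\Pi\xi|^2-|\Pi w-\Pi\xi|^2$. The geodesic from $x^0$ with initial velocity $\Pi\xi$ reaches, at time one, a point $x^0+w$ with $w\in U$ and $|\Pi w-\Pi\xi|\le\kappa\rho^2=o(1)$. On the event considered, $W$ thus differs from $|\Pi\xi|^2$ by at most $2\Delta+o(1)$. As $A$ is arbitrary, (\ref{score}) follows.
\end{proof}

It is not claimed that the power $d^2$ is the best possible. For a fixed number of parameters, the condition of Theorem \ref{wilks} is the customary one, that all expected frequencies be large. In smooth models with unique MLEs, and in particular in relational models with or without the overall effect, nothing else needs to be verified.

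\begin{thebibliography}{99}

\bibitem[Agrawal(2020)]{Agrawal}
Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory} 66, 6297--6302.

\bibitem[Aitchison and Silvey(1960)]{AS}
Aitchison, J. and Silvey, S. D. (1960). Maximum-likelihood estimation procedures and associated tests of significance. \emph{J. Roy. Statist. Soc. B} 22, 154--171.

\bibitem[Amenta(1994)]{Amenta}
Amenta, N. (1994). Helly-type theorems and generalized linear programming. \emph{Discrete Comput. Geom.} 12, 241--261.

\bibitem[Anastasiou and Reinert(2020)]{AR}
Anastasiou, A. and Reinert, G. (2020). Bounds for the asymptotic distribution of the likelihood ratio. \emph{Ann. Appl. Probab.} 30, 608--643.

\bibitem[Bauschke et al.(2009)]{BWYY}
Bauschke, H. H., Wang, X., Ye, J. and Yuan, X. (2009). Bregman distances and Chebyshev sets. \emph{J. Approx. Theory} 159, 3--25.

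\bibitem[Bentkus(2003)]{Bentkus}
Bentkus, V. (2003). On the dependence of the Berry--Esseen bound on dimension. \emph{J. Statist. Plann. Inference} 113, 385--402.

\bibitem[Calafiore and Campi(2005)]{CC}
Calafiore, G. and Campi, M. C. (2005). Uncertain convex programs: randomized solutions and confidence levels. \emph{Math. Program.} 102, 25--46.

\bibitem[Chardon et al.(2026)]{CPZ}
Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

\bibitem[Csisz\'ar and Mat\'u\v{s}(2003)]{CM}
Csisz\'ar, I. and Mat\'u\v{s}, F. (2003). Information projections revisited. \emph{IEEE Trans. Inform. Theory} 49, 1474--1490.

\bibitem[Danskin(1967)]{Danskin}
Danskin, J. M. (1967). \emph{The Theory of Max-Min}. Springer, Berlin.

\bibitem[Duarte et al.(2021)]{DMS}
Duarte, E., Marigliano, O. and Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. \emph{Bernoulli} 27, 135--154.

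\bibitem[Efron(1978)]{Efron}
Efron, B. (1978). The geometry of exponential families. \emph{Ann. Statist.} 6, 362--376.

\bibitem[Federer(1959)]{Federer}
Federer, H. (1959). Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 418--491.

\bibitem[Floyd and Warmuth(1995)]{FW}
Floyd, S. and Warmuth, M. (1995). Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning} 21, 269--304.

\bibitem[Guo and Richardson(2021)]{GR}
Guo, F. R. and Richardson, T. S. (2021). Chernoff-type concentration of empirical probabilities in relative entropy. \emph{IEEE Trans. Inform. Theory} 67, 549--558.

\bibitem[Haberman(1977)]{Haberman}
Haberman, S. J. (1977). Log-linear models and frequency tables with small expected cell counts. \emph{Ann. Statist.} 5, 1148--1169.

\bibitem[Kadison(1951)]{Kadison}
Kadison, R. V. (1951). Order properties of bounded self-adjoint operators. \emph{Proc. Amer. Math. Soc.} 2, 505--510.

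\bibitem[Klimova and Rudas(2015)]{KR}
Klimova, A. and Rudas, T. (2015). Iterative scaling in curved exponential families. \emph{Scand. J. Statist.} 42, 832--847. arXiv:1307.3282.

\bibitem[Klimova et al.(2012)]{KRD}
Klimova, A., Rudas, T. and Dobra, A. (2012). Relational models for contingency tables. \emph{J. Multivariate Anal.} 104, 159--173.

\bibitem[M\"akel\"ainen et al.(1981)]{MSS}
M\"akel\"ainen, T., Schmidt, K. and Styan, G. P. H. (1981). On the existence and uniqueness of the maximum likelihood estimate of a vector-valued parameter in fixed-size samples. \emph{Ann. Statist.} 9, 758--767.

\bibitem[Portnoy(1988)]{Portnoy}
Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.

\bibitem[Qin et al.(2015)]{QST}
Qin, C.-Z., Shi, S. and Tan, G. (2015). Nash bargaining for log-convex problems. \emph{Economic Theory} 58, 413--440.

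\bibitem[Rockafellar(1970)]{Rock}
Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press, Princeton.

\bibitem[Spokoiny(2012)]{Spokoiny}
Spokoiny, V. (2012). Parametric estimation. Finite sample theory. \emph{Ann. Statist.} 40, 2877--2909.

\bibitem[Wong and Shen(1995)]{WS}
Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.

\end{thebibliography}

\end{document}
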